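\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bR}{\mathbf{R}}
\allowdisplaybreaks

\title{\bf\Large Among Additive Information Measures, the Drop in Mutual Information Gives the Best Bound on the Excess Minimum Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
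\maketitle

\begin{abstract}
For a Markov chain $Y\to X\to Z$ of random vectors, Gy\"orfi {\em et al.} (2023) bound the excess minimum risk of estimating $Y$ from $Z$ instead of $X$ by the drop in mutual information. Omanwar {\em et al.} (2025) obtain bounds from generalized conditional divergences that are sometimes tighter. We ask whether the drop in a generalized information measure can do the same.

We first prove a coding theorem. The passage from $n$ independent copies of $X$ to those of $Z$ can be split into asymptotically $nI(Y;X|Z)/\Lambda(\delta)$ stages, and no more, each of which raises the minimum risk of some $[0,1]$-valued loss by at least $\delta$. Here $\Lambda$ is Vajda's sharp Pinsker function. We then determine, for every measure that obeys data processing and is additive over independent copies, the best alphabet-independent bound in terms of its drop, both for bounded and for conditionally sub-Gaussian losses. On no chain is this bound smaller than the best one given by Shannon's mutual information. For the Lautum information, and for the Sibson and R\'enyi informations of every order $\alpha\in(0,1)\cup(1,\infty)$, it is trivial. In particular, a Lautum difference bound stated by Omanwar {\em et al.} fails. For finite alphabets and bounded losses we repair it, with a factor that is sharp in the alphabet size of $Z$.
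\end{abstract}

\section{Introduction}

When an observation $X$ is replaced by a degraded version $Z$, the smallest expected loss in estimating a target $Y$ can only grow. The increase $\Delta_l$, for a loss $l$, is the excess minimum risk. This paper determines how well it can be bounded by a difference $F(Y;X)-F(Y;Z)$, where $F$ is an additive measure of information. Bounds of this form give each feature its own score, and the score lost along a pipeline is the sum of the scores lost at its stages.

\medskip

Gy\"orfi, Linder and Walk~\cite{GLW} proved such a bound for losses that are conditionally sub-Gaussian with parameter $\sigma^2(y)$:
\begin{equation}\label{eq:glw}
\Delta_l\le\sqrt{2\,\E[\sigma^2(Y)]\,\big(I(Y;X)-I(Y;Z)\big)}.
\end{equation}
Related bounds for Bayesian learning are due to Xu and Raginsky~\cite{XR}. Omanwar, Alajaji and Linder~\cite{OAL} generalized~\eqref{eq:glw} using conditional R\'enyi and $\alpha$-Jensen-Shannon divergences and a conditional Sibson information, and gave examples that improve on it. Their three bounds depend on the law of the whole triple. At one endpoint, however, they state a second bound in difference form, with the Lautum information~\cite{PV} in place of $I$~\cite[Remark~4]{OAL}. This suggests that their gains might be compatible with the form of~\eqref{eq:glw}, for a suitable choice of $F$.

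\medskip

We show that they are not, if $F$ is additive over independent copies and the bound is to hold for all alphabets. We assume data processing, but no continuity, convexity, normalization or formula for $F$. Our results are the following.
\begin{itemize}
\item For every chain, the largest number of stages of excess risk at least $\delta$, for losses in $[0,1]$, that fit between $X^n$ and $Z^n$ grows at the exact rate $I(Y;X|Z)/\Lambda(\delta)$ (Theorem~\ref{thm:cascade}).
\item For every additive $F$, the least drop compatible with excess risk $\delta$ is $c_F\Lambda(\delta)$, for a constant $c_F$. The sub-Gaussian analogue is a parabola with the same constant (Theorem~\ref{thm:curve}). Hence no nondecreasing function of the drop in an additive measure improves~\eqref{eq:glw} on even one chain. The bounded-loss version of~\eqref{eq:glw} can be improved from Pinsker's function to Vajda's, and no further (Corollary~\ref{cor:opt}).
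\item Without additivity, a measure that satisfies the bounded-loss version of~\eqref{eq:glw} still drops by at least $I(Y;X|Z)$ per copy in the limit (Theorem~\ref{thm:rate}). It follows that none of the three bounds of~\cite{OAL} can be put in difference form, even up to a constant factor (Corollary~\ref{cor:three}).
\item The Lautum difference bound is false. For finite alphabets and bounded losses it holds once the difference is multiplied by the alphabet size of $Z$, and this factor is sharp (Example~\ref{ex:lautum} and Proposition~\ref{prop:lautum}).
\end{itemize}

Earlier sharpness results fix the divergence and find its best Pinsker inequality. This was done for the Kullback--Leibler (KL) divergence in~\cite{Vajda,FHT}, for $f$-divergences in~\cite{HV,AH}, and recently for Tsallis Bregman divergences in~\cite{BCC}. Here we optimize over the information measure as well. Axiomatic results are also related. Jiao {\em et al.}~\cite{Jiao} single out mutual information among reductions in Bayes risk. Mu {\em et al.}~\cite{Mu} classify additive divergences, and Rubboli {\em et al.}~\cite{RHT} classify additive conditional entropies that are invariant under conditional permutations. The last two classifications yield large families of R\'enyi type. Theorem~\ref{thm:curve} says that an additive measure, in these families or outside them, controls the excess risk exactly when its drop dominates a positive multiple of Shannon's.

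The upper bound in Theorem~\ref{thm:cascade} is the familiar telescoping of entropy along a martingale of posteriors; see, e.g.,~\cite{Neyman}. The new part is the matching construction. It borrows random binning from Slepian and Wolf~\cite{SW}, and the extraction of a key at rate $I(Y;X|Z)$ from Ahlswede and Csisz\'ar~\cite{AC} and Maurer~\cite{Maurer}. Secrecy of a key does not suffice, however. A loss function sees only the target and the estimate, so the estimator is free to misreport its observation, somewhat like the active adversary of~\cite{MW}. Lemma~\ref{lem:risk} handles all such reports at once.

\medskip

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} proves the coding theorem and the optimality results. Section~\ref{sec:ex} applies them to the quantities of~\cite{OAL}, and Section~\ref{sec:concl} closes with open questions.

\section{Preliminaries}\label{sec:prelim}

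\subsection{Problem Setup}

A {\em chain} is a triple of finite-dimensional random vectors with $Y\to X\to Z$. For a measurable loss $l\ge0$, let
\[
L_l^*(Y|X)=\inf_f\E[l(Y,f(X))],\qquad
\Delta_l=\Delta_l(Y;X,Z)=L_l^*(Y|Z)-L_l^*(Y|X),
\]
where the infimum is over measurable estimators. Degrading an observation cannot lower its minimum risk~\cite[Lemma~1]{XR}.

Finite sets are identified with subsets of Euclidean space. A loss $0\le l\le1$ has {\em finitely many actions} if it equals $1$ whenever the estimate is outside a fixed finite set. Such a loss always has an optimal estimator.

Logarithms are natural. We work with $I(Y;X|Z)$, which equals $I(Y;X)-I(Y;Z)$ whenever $I(Y;Z)<\infty$. We write $(Y^n,X^n,Z^n)$, or $(\bY,\bX,\bZ)$, for $n$ independent copies of a chain.

\subsection{Definitions}

The first definition names the hypothesis of~\cite[Theorem~1]{OAL}. Recall that $U$ is $\sigma^2$-sub-Gaussian if $\log\E[e^{\lambda(U-\E U)}]\le\lambda^2\sigma^2/2$ for all real $\lambda$.

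\begin{definition}
A loss $l$ is {\em admissible} for a chain, with parameter $\sigma^2(\cdot)$, if $0<\E[\sigma^2(Y)]<\infty$ and there is an optimal estimator $f$ of $Y$ from $X$, of finite risk, such that for every $y$ the variable $l(y,f(X))$ is $\sigma^2(y)$-sub-Gaussian under both $P_{X|Z}$ and $P_{X|Z,Y=y}$.
\end{definition}

\begin{definition}[\cite{Vajda,FHT}]
Let $d(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. Vajda's function is
\[
\Lambda(\delta)=\inf\{d(p\|q):\ p,q\in[0,1],\ p-q\ge\delta\},\qquad 0\le\delta\le1.
\]
We set $\Lambda^{-1}(x)=\sup\{\delta\in[0,1):\Lambda(\delta)\le x\}$.
\end{definition}

The function $\Lambda$ is finite and strictly increasing on $[0,1)$. Pinsker's inequality gives $\Lambda(\delta)\ge2\delta^2$, and the choice $q=1/2$ then gives
\begin{equation}\label{eq:small}
\lim_{\delta\downarrow0}\Lambda(\delta)/(2\delta^2)=1.
\end{equation}

\begin{definition}
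An {\em information measure} $F$ assigns a value $F(Y;X)\in[0,\infty]$ to each joint law, with $F(Y;Z)\le F(Y;X)$ for every chain. It is {\em additive} if $F(Y^n;X^n)=nF(Y;X)$ for all pairs and all $n$. We say that $F$ is {\em finite on a chain} if $F(Y;X)<\infty$. Its {\em drop} on that chain is
\[
\partial F=F(Y;X)-F(Y;Z).
\]
\end{definition}

One may also take $F$ to be defined only for finite-valued pairs. All results about $F$ then hold with ``chain'' meaning ``finite-valued chain,'' since our constructions preserve finiteness.

\begin{definition}
A {\em $\delta$-cascade} of length $m$ for $Y\to X\to Z$ is a Markov chain
\[
Y\to W_m\to W_{m-1}\to\cdots\to W_0,\qquad W_m=X,\quad W_0=Z,
\]
together with losses $0\le l_j\le1$ such that $\Delta_{l_j}(Y;W_j,W_{j-1})\ge\delta$ for $1\le j\le m$. We denote by $m_n(\delta)$ the supremum of the lengths of $\delta$-cascades for $Y^n\to X^n\to Z^n$, with $m_n(\delta)=0$ if there are none.
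\end{definition}

The next lemma records the known bounds that will turn out to be optimal.

\begin{lemma}[\cite{GLW,OAL,Vajda}]\label{lem:known}
For every chain:
\begin{enumerate}
\item[(a)] if $0\le l\le1$, then $\Lambda(\Delta_l)\le I(Y;X|Z)$;
\item[(b)] if $l$ is admissible, then $\Delta_l\le\sqrt{2\,\E[\sigma^2(Y)]\,I(Y;X|Z)}$.
\end{enumerate}
\end{lemma}

\pf Let $Q=P_ZP_{Y|Z}P_{X|Z}$. Under $Q$ we have $Y\to Z\to X$, so $\E_Q[l(Y,f(X))]\ge L_l^*(Y|Z)$ for every $f$. For $0\le l\le1$ this gives
\begin{equation}\label{eq:tv}
\Delta_l\le \mathrm{TV}(P_{Y,X,Z},Q)=\max_B\big(P_{Y,X,Z}(B)-Q(B)\big).
\end{equation}
Since $D_{\rm KL}(P_{Y,X,Z}\|Q)=I(Y;X|Z)$, data processing with the indicator of a maximizing set proves~(a). Part~(b) follows from~\cite[Theorem~1]{OAL} by using $D_\alpha\le D_{\rm KL}$ and letting $\alpha\uparrow1$. \qed

\section{Limits on Bounding Excess Minimum Risk}\label{sec:main}

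If $F$ must drop by a fixed amount whenever the excess risk is at least $\delta$, then a long $\delta$-cascade forces a large total drop. We therefore begin by finding the length of the longest cascade.

\subsection{The Length of a Cascade}

Let $S$, $T$ and $R$ be finite-valued functions of $Y$, $X$ and $Z$, respectively, with alphabets $\mathcal S$, $\mathcal T$ and $\mathcal R$. Put
\begin{equation}\label{eq:ab}
a=H(T|S,R),\qquad \kappa=H(S|T,R),\qquad b=H(S,T|Z)-\kappa.
\end{equation}
For a finite-valued chain one can take $(S,T,R)=(Y,X,Z)$. Then $a=H(X|Y,Z)$ and $b=H(X|Z)$, so $b-a=I(Y;X|Z)$. In general we have the following.

\begin{lemma}\label{lem:quant}
The supremum of $b-a$ over $S,T,R$ is at least $I(Y;X|Z)$.
\end{lemma}

\pf In each of the three spaces, take an increasing sequence of finite partitions that generates the Borel sets. Fix $S,T$ and refine $R$. By martingale convergence and bounded convergence, $a\to H(T|S,Z)$ and $\kappa\to H(S|T,Z)$. Hence $b-a\to I(S;T|Z)$.

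Now refine $S$ and $T$. The KL divergence restricted to an increasing generating sequence of partitions increases to the full divergence~\cite{Gray}. Thus $I(S;T|Z=z)\uparrow I(Y;X|Z=z)$, and monotone convergence finishes the proof. \qed

We now describe a random construction. Fix $S,T,R$ with $b>a$, and $\gamma>0$ with $6\gamma<b-a$. Fix $0<q<p<1$ with $q$ rational. Choose an integer $M$ and a set $A\subset\ZZ_M$ with $|A|=qM$. Define a distribution $\nu$ on $\ZZ_M$ and a bounded function $\imath$ by
\[
M\nu(u)=\begin{cases}p/q,&u\in A,\\ (1-p)/(1-q),&u\notin A,\end{cases}
\qquad \imath(u)=\log\big(M\nu(u)\big).
\]
Then $\nu(A)=p$. The mean of $\imath$ under $\nu$ is $C=d(p\|q)>0$, and the mean of $e^{\imath}$ under the uniform distribution is $1$.

Let $\bS,\bT,\bR$ be the coordinatewise quantizations of $\bY,\bX,\bZ$. Let $h=(h_1,h_2,\dots)$ be uniformly random functions from $\mathcal T^n$ to $\ZZ_M$, and let $N_1,N_2,\dots$ have law $\nu$. All of these are independent of each other and of $(\bY,\bX,\bZ)$. Set
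\[
V_i=h_i(\bT)+N_i,\qquad O_j=(\bZ,V_1,\dots,V_j)=(\bZ,V^j).
\]
For each fixed $h$ we have $\bY\to\bX\to O_{j+1}\to O_j\to\bZ$. We consider the indices
\[
J_n=\{j\in\mathbb N:\ n(a+3\gamma)\le jC\le n(b-3\gamma)\}.
\]
Note that $j=O(n)$ on $J_n$.

For $s\in\mathcal S^n$, $t\in\mathcal T^n$ and $r\in\mathcal R^n$, define
\[
\mathcal C(s,r)=\{t:P_{\bT|\bS,\bR}(t|s,r)\ge e^{-n(a+\gamma)}\},\qquad
\mathcal B(t,r)=\{s:P_{\bS|\bT,\bR}(s|t,r)\ge e^{-n(\kappa+\gamma)}\}.
\]
Conditional distributions given null events are chosen arbitrarily. In all cases,
\begin{equation}\label{eq:sizes}
|\mathcal C(s,r)|\le e^{n(a+\gamma)},\qquad|\mathcal B(t,r)|\le e^{n(\kappa+\gamma)}.
\end{equation}
For $v\in\ZZ_M^j$, let $\varphi_j(s,r,v)$ be the unique $t$ that satisfies
\begin{equation}\label{eq:dec}
t\in\mathcal C(s,r),\qquad s\in\mathcal B(t,r),\qquad\sum_{i=1}^j\imath\big(v_i-h_i(t)\big)\ge n(a+2\gamma).
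\end{equation}
If there is no such $t$, or more than one, set $\varphi_j(s,r,v)=\bot$. This decoder depends on $h$ only through $h^j=(h_1,\dots,h_j)$.

The next lemma shows that, throughout $J_n$, the pair $(\bS,O_j)$ determines $\bT$ with high probability, while $O_j$ alone leaves $\bS$ exponentially more uncertain than $(\bT,\bR)$ does.

\begin{lemma}\label{lem:window}
Let $\mu_j(s)=\PP(\bS=s\,|\,O_j,h^j)$. As $n\to\infty$, uniformly in $j\in J_n$,
\begin{enumerate}
\item[(a)] $e_j:=\PP\big(\varphi_j(\bS,\bR,V^j)\ne\bT\big)\to0$;
\item[(b)] $\PP\big(\mu_j(\bS)>e^{-n(\kappa+2\gamma)}\big)\to0$.
\end{enumerate}
\end{lemma}

\pf (a) By the weak law of large numbers, $t=\bT$ meets the first two conditions of~\eqref{eq:dec} with probability tending to one. For this $t$, the sum in the third condition is $\sum_{i\le j}\imath(N_i)$. It has mean $jC\ge n(a+3\gamma)$ and variance $O(n)$, so by Chebyshev's inequality the third condition fails with probability $O(1/n)$.

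Given $(\bS,\bT,\bR,V^j)$ and any $t\ne\bT$, the values $h_1(t),\dots,h_j(t)$ are independent and uniform. The exponential of the sum in~\eqref{eq:dec} then has mean one. By Markov's inequality, $t$ meets the third condition with probability at most $e^{-n(a+2\gamma)}$. By~\eqref{eq:sizes}, the probability that some $t\ne\bT$ in $\mathcal C(\bS,\bR)$ does so is at most $e^{-n\gamma}$.

(b) Let $\rho=P(V^j|\bZ,h^j)$ and $\pi=P(\bT|\bS,O_j,h^j)$ denote conditional mass functions evaluated at the realized values. Factoring the mass function of $(\bS,\bT,V^j)$ given $(\bZ,h^j)$ in two ways gives, almost surely,
\[
P(\bS,\bT|\bZ)\prod_{i\le j}\nu(N_i)=\rho\,\mu_j(\bS)\,\pi.
\]
Therefore
\begin{equation}\label{eq:four}
-\log\mu_j(\bS)=-\log P(\bS,\bT|\bZ)-\sum_{i\le j}\imath(N_i)+\log(M^j\rho)+\log\pi.
\end{equation}
We bound the four terms from below. Each bound holds with probability tending to one, uniformly in $j\in J_n$.
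\begin{itemize}
\item The first term is at least $nH(S,T|Z)-n\gamma/4$, by the weak law of large numbers.
\item The second is at least $-jC-n\gamma/4$, by Chebyshev's inequality.
\item The third is at least $-n\gamma/4$. Indeed, $V^j$ takes at most $M^j$ values, so $\PP(\rho<M^{-j}e^{-n\gamma/4})\le e^{-n\gamma/4}$.
\item The fourth is at least $-\log2$. The decoder's output is a function of $(\bS,O_j,h^j)$. Let $\hat\pi$ be the conditional probability, given these variables, that the output is correct. When it is correct, $\pi=\hat\pi$. Hence
\[
\PP(\pi<1/2)\le e_j+\E\big[\hat\pi\,1(\hat\pi<1/2)\big]\le e_j+\E[1-\hat\pi]=2e_j.
\]
\end{itemize}
Since $jC\le n(b-3\gamma)$ and $H(S,T|Z)-b=\kappa$, these four bounds add up to at least $n(\kappa+9\gamma/4)-\log2$. This exceeds $n(\kappa+2\gamma)$ for large $n$. \qed

We next define a loss that separates $O_{j+1}$ from $O_j$. Its actions are the triples
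\[
\xi=(r,v,u)\in\Xi_j=\mathcal R^n\times\ZZ_M^j\times\ZZ_M.
\]
For a target value $y$ with quantization $s$, set
\begin{equation}\label{eq:loss}
\ell_j(y,\xi)=\begin{cases}0,&\text{if }t:=\varphi_j(s,r,v)\ne\bot\text{ and }u-h_{j+1}(t)\in A,\\ 1,&\text{otherwise.}\end{cases}
\end{equation}
Thus the estimator submits a report $(r,v)$, which need not be truthful. The loss decodes the report using the target, and then tests the guess $u$ against the next hash value of the decoded word.

\begin{lemma}\label{lem:risk}
Fix $\eta>0$. With probability over $h$ tending to one, uniformly in $j\in J_n$,
\[
L^*_{\ell_j}(\bY|O_{j+1})\le1-p+\eta\qquad\text{and}\qquad L^*_{\ell_j}(\bY|O_j)\ge1-q-\eta,
\]
where the minimum risks are computed with $h$ fixed.
\end{lemma}

\pf Given $O_{j+1}$, take the action $(\bR,V^j,V_{j+1})$. Its loss is zero whenever decoding is correct and $N_{j+1}\in A$. Its risk is therefore at most $1-p+\PP(\text{decoding error}\,|\,h)$. The last term has mean $e_j$, so the first claim follows from Lemma~\ref{lem:window}(a) and Markov's inequality.

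For the second claim, condition on $(O_j,h^j)$. The functions $h_{j+1},h_{j+2},\dots$ are independent of $(\bY,O_j,h^j)$. Hence $h_{j+1}$ is still uniformly random, and $\mu_j$ is also the conditional law of $\bS$ given $(O_j,h)$. Let
\[
G=\{s:\mu_j(s)\le e^{-n(\kappa+2\gamma)}\}.
\]
For an arbitrary action $\xi=(r,v,u)$ and $t\in\mathcal T^n$, put
\[
w_t(\xi)=\mu_j\big(\{s\in G:\varphi_j(s,r,v)=t\}\big).
\]
These weights are determined by $(O_j,h^j)$ and sum to at most one. Since $\varphi_j(s,r,v)=t$ implies $s\in\mathcal B(t,r)$, the bound~\eqref{eq:sizes} gives $w_t(\xi)\le e^{-n\gamma}$. In particular, $\sum_tw_t(\xi)^2\le e^{-n\gamma}$.

Given $(O_j,h)$, the probability that $\xi$ has zero loss is at most
\begin{equation}\label{eq:success}
\mu_j(G^c)+q+\Gamma(\xi),\qquad\text{where}\quad
\Gamma(\xi)=\sum_tw_t(\xi)\Big(1\big(u-h_{j+1}(t)\in A\big)-q\Big).
\end{equation}
Given $(O_j,h^j)$, the indicators in this sum are independent Bernoulli$(q)$ variables. By Hoeffding's lemma, $\Gamma(\xi)$ is centered and $(e^{-n\gamma}/4)$-sub-Gaussian. The maximal inequality for sub-Gaussian variables now gives
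\[
\E\Big[\max_{\xi\in\Xi_j}|\Gamma(\xi)|\Big]\le\sqrt{\tfrac12e^{-n\gamma}\log(2|\Xi_j|)}.
\]
This tends to zero because $\log|\Xi_j|=O(n)$. Also $\E[\mu_j(G^c)]\to0$, by Lemma~\ref{lem:window}(b). Since~\eqref{eq:success} covers every action,
\[
1-q-L^*_{\ell_j}(\bY|O_j)\le\E\Big[\mu_j(G^c)+\max_{\xi\in\Xi_j}|\Gamma(\xi)|\ \Big|\ h\Big].
\]
The right-hand side is nonnegative and its mean tends to zero uniformly on $J_n$. Markov's inequality completes the proof. \qed

We can now prove the coding theorem.

\begin{theorem}\label{thm:cascade}
For every chain $Y\to X\to Z$ and every $\delta\in(0,1)$, we have $m_n(\delta)\le nI(Y;X|Z)/\Lambda(\delta)$ for all $n$, and
\[
\lim_{n\to\infty}\frac{m_n(\delta)}{n}=\frac{I(Y;X|Z)}{\Lambda(\delta)}\in[0,\infty].
\]
The limit is achieved by cascades whose losses are $\{0,1\}$-valued with finitely many actions, and whose intermediate observations consist of $Z^n$ and a finite-valued variable.
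\end{theorem}

\pf For any $\delta$-cascade of length $m$, the chain rule, the Markov property and Lemma~\ref{lem:known}(a) give
\[
nI(Y;X|Z)=I(\bY;W_1,\dots,W_m|W_0)=\sum_{j=1}^mI(\bY;W_j|W_{j-1})\ge m\Lambda(\delta).
\]

For the lower bound we may assume $I(Y;X|Z)>0$. Use the construction above with $p-q>\delta$. Call $j\in J_n$ {\em good} if $\Delta_{\ell_j}(\bY;O_{j+1},O_j)\ge\delta$. By Lemma~\ref{lem:risk} with $\eta=(p-q-\delta)/2$, the expected number of good indices is $(1-o(1))|J_n|$. Fix $h$ with at least this many good indices, and list them as $j_1<\dots<j_m$. Define
\[
W_0=\bZ,\qquad W_i=O_{j_i+1}\quad(0<i<m),\qquad W_m=\bX.
\]
These variables form a Markov chain in the required order. Moreover, $W_{i-1}$ is a function of $O_{j_i}$, and $O_{j_i+1}$ is equal to $W_i$ or is a degraded version of it. Hence
\[
\Delta_{\ell_{j_i}}(\bY;W_i,W_{i-1})\ge\Delta_{\ell_{j_i}}(\bY;O_{j_i+1},O_{j_i})\ge\delta.
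\]
We have built a $\delta$-cascade of the stated kind, and so
\[
\liminf_{n\to\infty}\frac{m_n(\delta)}n\ge\lim_{n\to\infty}\frac{|J_n|}n=\frac{b-a-6\gamma}{d(p\|q)}.
\]
Let $\gamma\downarrow0$ and apply Lemma~\ref{lem:quant} to the numerator. For the denominator, any pair with $p-q\ge\delta$ and $d(p\|q)<\infty$ has $0<q<1$. It is therefore a limit of pairs with $0<q<p<1$, $q$ rational and $p-q>\delta$, and $d$ is continuous at it. Thus the infimum of the denominator is $\Lambda(\delta)$. \qed

\subsection{Additive Information Measures}

Some stage of a long cascade has at most the average drop. This turns any chain on which $F$ drops little, compared with $I$, into a chain with a small drop and a large excess risk.

\begin{lemma}\label{lem:convert}
Let $F$ be an additive information measure that is finite on a chain, with drop $x$. Let $0<K<I(Y;X|Z)$.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$ there is a chain on which $F$ is finite and $\partial F\le x\Lambda(\delta)/K$, and for which a $\{0,1\}$-valued loss with finitely many actions has $\Delta_l\ge\delta$.
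\item[(b)] For every $\tau>0$ there is a chain on which $F$ is finite and $\partial F\le x\tau^2/(2K)$, and for which an admissible loss with constant parameter $\sigma^2$ has $\Delta_l\ge\tau\sigma$.
\end{enumerate}
\end{lemma}

\pf (a) For large $n$, Theorem~\ref{thm:cascade} gives a $\delta$-cascade of length $m\ge nK/\Lambda(\delta)$ with losses of the required kind. All the values $F(\bY;W_j)$ are finite by data processing. By additivity, the $m$ drops sum to $nx$. One of them is therefore at most $nx/m\le x\Lambda(\delta)/K$.

(b) Choose $K<K'<I(Y;X|Z)$. By~\eqref{eq:small}, there is an integer $k$ such that $\delta=\tau/(2\sqrt k)<1$ and $k\Lambda(\delta)/K'\le\tau^2/(2K)$. Let $(Y',X',Z')$ and $l'$ be given by part~(a) for $\delta$ and $K'$. Take $k$ independent copies of this chain, with the loss $l(y,\hat y)=\sum_{i\le k}l'(y_i,\hat y_i)$. The drop is at most $kx\Lambda(\delta)/K'\le x\tau^2/(2K)$.

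By independence, coordinatewise optimal estimation is optimal and minimum risks add. So $\Delta_l\ge k\delta=\tau\sqrt{k/4}$. The $X'_i$ remain independent given all the $Z'_i$, and also given all the $(Z'_i,Y'_i)$. In both cases $l(y,f(X'_1,\dots,X'_k))$ is a sum of $k$ independent variables in $[0,1]$. By Hoeffding's lemma, $l$ is admissible with $\sigma^2=k/4$. \qed

To state the optimal bounds for a given $F$, define
\begin{align*}
\psi_F(\delta)&=\inf\{\partial F:\ \Delta_l\ge\delta\text{ for some loss }0\le l\le1\},\\
\chi_F(\tau)&=\inf\big\{\partial F:\ \Delta_l\ge\tau\sqrt{\E[\sigma^2(Y)]}\text{ for some admissible loss}\big\},\\
c_F&=\inf\{\partial F/I(Y;X|Z):\ I(Y;X|Z)>0\}.
\end{align*}
Each infimum is over chains on which $F$ is finite, with the conventions $x/\infty=0$ and $\inf\emptyset=\infty$.

\begin{theorem}\label{thm:curve}
For every additive information measure $F$, all $\delta\in(0,1)$ and all $\tau>0$,
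\[
\psi_F(\delta)=c_F\,\Lambda(\delta)\qquad\text{and}\qquad\chi_F(\tau)=c_F\,\frac{\tau^2}2.
\]
\end{theorem}

\pf By Lemma~\ref{lem:known}, the chains that enter the definitions of $\psi_F(\delta)$ and $\chi_F(\tau)$ have $I(Y;X|Z)\ge\Lambda(\delta)$ and $I(Y;X|Z)\ge\tau^2/2$, respectively. The definition of $c_F$ then gives both lower bounds. For the upper bounds, apply Lemma~\ref{lem:convert} to any chain that enters the definition of $c_F$, let $K\uparrow I(Y;X|Z)$, and take the infimum over chains. \qed

\begin{remark}\label{rem:dich}
There are only two cases. If $c_F>0$, the drop in $F$ dominates a positive multiple of the drop in mutual information. If $c_F=0$, there are chains with arbitrarily small drop on which a $\{0,1\}$-valued loss has excess risk arbitrarily close to $1$.
\end{remark}

The following consequence compares bounds on each individual chain, and not just in the worst case.

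\begin{corollary}\label{cor:opt}
Let $F$ be an additive information measure and let $\omega:[0,\infty)\to[0,\infty]$ be nondecreasing. Consider the chains on which $F$ is finite.
\begin{enumerate}
\item[(a)] If $\Delta_l\le\omega(\partial F)$ for all these chains and all $0\le l\le1$, then on each of them
\[
\omega(\partial F)\ge\Lambda^{-1}\big(I(Y;X|Z)\big).
\]
\item[(b)] If $\Delta_l\le\sqrt{\E[\sigma^2(Y)]}\;\omega(\partial F)$ for all these chains and all admissible losses, then on each of them
\[
\omega(\partial F)\ge\sqrt{2I(Y;X|Z)}.
\]
\end{enumerate}
\end{corollary}

\pf Fix a chain with drop $x$. If $0<\Lambda(\delta)<I(Y;X|Z)$, then Lemma~\ref{lem:convert}(a) with $K=\Lambda(\delta)$ gives a chain with drop at most $x$ and excess risk at least $\delta$. Hence $\omega(x)\ge\delta$. Since $\Lambda$ is strictly increasing, this proves~(a). In the same way, Lemma~\ref{lem:convert}(b) with $K=\tau^2/2$ gives $\omega(x)\ge\tau$ whenever $0<\tau^2/2<I(Y;X|Z)$. \qed

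\subsection{Arbitrary Information Measures}

Without additivity, the same obstruction appears in high dimension. We consider measures that satisfy the bounded-loss form of~\eqref{eq:glw}, which corresponds to $\sigma^2=1/4$:
\begin{equation}\label{eq:P}
2\Delta_l^2\le\partial F\quad\text{for all }0\le l\le1\text{ and all chains on which }F\text{ is finite}.
\end{equation}

\begin{theorem}\label{thm:rate}
Let $F$ be an information measure satisfying~\eqref{eq:P}. For every chain with $F(Y^n;X^n)<\infty$ for all $n$,
\[
\liminf_{n\to\infty}\frac{F(Y^n;X^n)-F(Y^n;Z^n)}n\ge I(Y;X|Z).
\]
\end{theorem}

\pf Summing~\eqref{eq:P} along a $\delta$-cascade shows that the numerator is at least $2\delta^2m_n(\delta)$. By Theorem~\ref{thm:cascade}, the lower limit is at least $2\delta^2I(Y;X|Z)/\Lambda(\delta)$. Let $\delta\downarrow0$ and use~\eqref{eq:small}. \qed

In particular, the inequality of~\cite{GLW} characterizes mutual information.

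\begin{corollary}\label{cor:char}
Let $F$ be an additive information measure satisfying~\eqref{eq:P}, with $F(Y;Y)\le H(Y)$ for every finite-valued $Y$. Then $F(Y;X)=I(Y;X)$ whenever $Y$ is finite-valued.
\end{corollary}

\pf Data processing gives $F(Y;X)\le H(Y)<\infty$. Apply Theorem~\ref{thm:rate} to $Y\to X\to0$ and to $Y\to Y\to X$. The first chain gives $F(Y;X)\ge I(Y;X)$. The second gives $F(Y;X)\le F(Y;Y)-H(Y|X)\le I(Y;X)$. \qed

\begin{remark}
Additivity cannot be omitted in Corollary~\ref{cor:char}. Let $F(Y;X)=2\,\mathrm{Var}(\PP(Y=y_0|X))$ when $Y$ takes exactly two values, one of which is $y_0$, and let $F=I$ otherwise. For binary $Y$,
\[
\partial F=2\,\E\big[(\PP(Y=y_0|X)-\PP(Y=y_0|Z))^2\big],
\]
so~\eqref{eq:P} follows from~\eqref{eq:tv} and Jensen's inequality. Pinsker's inequality gives $F\le I$. For a fair bit, $F(Y;Y)=1/2<\log2$.
\end{remark}

\section{Examples}\label{sec:ex}

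We give three examples. The first concerns the conditional divergences of~\cite{OAL}. The other two concern drops in the Lautum, Sibson and R\'enyi informations.

Fix $\alpha\in(0,1)$. For losses in $[0,1]$, Corollaries~1--3 of~\cite{OAL} bound $2\Delta_l^2$ by constant multiples, depending on $\alpha$, of
\begin{align*}
B^{\rm R}&=\E_{P_{Y,Z}}\big[D_\alpha(P_{X|Y,Z}\|P_{X|Z})\big],\\
B^{\rm JS}&=\E_{P_Z}\big[JS_\alpha(P_{Y,X|Z}\|P_{Y|Z}P_{X|Z})\big],\\
B^{\rm S}&=\E_{P_Z}\big[\min_{Q_Y}D_\alpha(P_{Y,X|Z}\|Q_YP_{X|Z})\big].
\end{align*}
Here $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum P^\alpha Q^{1-\alpha}$ on finite sets, and $JS_\alpha$ is the $\alpha$-Jensen-Shannon divergence. We always have $B^{\rm JS}\le\log2$. Taking $Q_Y=P_{Y|Z}$ and using Jensen's inequality gives $B^{\rm S}\le B^{\rm R}$.

\begin{example}\label{ex:qsc}\rm
Take the concatenated symmetric channels of~\cite[Example~1]{OAL} with a uniform input on $\ZZ_k$. Thus $X=Y+U_1$ and $Z=X+U_2$, with $Y,U_1,U_2$ independent. The noise $U_i$ is zero with probability $1-\epsilon_i$ and is otherwise uniform on the nonzero elements, where $\epsilon_1=0.15$ and $\epsilon_2=0.05$. Then
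\[
I(Y;X|Z)=H(U_1+U_2)-H(U_1)=\epsilon_2(1-\epsilon_1)\log k+O(1)=0.0425\log k+O(1).
\]
The event $X=z$ has probability $1-\epsilon_2$ given $Z=z$. Given also $Y=y$, its probability is at least $(1-\epsilon_1)(1-\epsilon_2)$ if $y=z$, and at least $\epsilon_1(1-\epsilon_2)$ if $y\ne z$. All three numbers exceed $e^{-2}$. Keeping only the term $x=z$ in the R\'enyi sum gives $B^{\rm R}\le2/(1-\alpha)$, for every $k$.

Since $B^{\rm R}$ is additive over independent copies, all three quantities are at most $2n/(1-\alpha)$ for $n$ copies. Yet for large $n$ these copies admit $\delta$-cascades with $(0.0425\log k+O(1))\,n/\Lambda(\delta)$ stages.
\end{example}

The gain over mutual information in this example is unbounded as $k$ grows, in line with the trend observed numerically in~\cite{OAL}. By Theorem~\ref{thm:rate}, such a gain rules out a difference form.

\begin{corollary}\label{cor:three}
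Fix $\alpha\in(0,1)$ and let $B$ be any of $B^{\rm R}$, $B^{\rm JS}$ and $B^{\rm S}$. There is no real-valued information measure $F$ on finite-valued pairs, additive or not, for which
\[
2\Delta_l^2\le F(Y;X)-F(Y;Z)\le K\,B
\]
holds with some constant $K<\infty$ for all finite-valued chains and all $0\le l\le1$.
\end{corollary}

\pf Theorem~\ref{thm:rate}, applied to Example~\ref{ex:qsc}, would give $0.0425\log k+O(1)\le2K/(1-\alpha)$ for all $k$. \qed

\begin{example}\label{ex:lautum}\rm
Let $k\ge2$, $\theta\in(0,1)$ and $\beta\in(0,1/2)$. Let $Y=(Y_1,Y_2)$ be uniform on $\ZZ_k\times\ZZ_2$, and set
\[
X=(Y_1+U_1,\ Y_2+U_2),\qquad Z=Y_1+U_1,
\]
where $(U_1,U_2)$ is independent of $Y$. The noise $U_1$ is zero with probability $\theta$ and is otherwise uniform on the nonzero elements. Given $U_1=0$, the bit $U_2$ is zero with probability $1/2+\beta$. Given any other value of $U_1$, it is fair.

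Let $l(y,\hat y)=1(y_2\ne\hat y_2)$. The bit $Y_2$ is independent of $Z$, and the noise is independent of $X$. Therefore $\Delta_l=\theta\beta$.

Consider the Lautum information $L(Y;X)=D_{\rm KL}(P_YP_X\|P_{Y,X})$, which is an additive information measure. Here $L(Y;X)$ and $L(Y;Z)$ equal $D_{\rm KL}(\mathrm{uniform}\|P_{U_1,U_2})$ and $D_{\rm KL}(\mathrm{uniform}\|P_{U_1})$. The chain rule gives
\[
\partial L=\frac1k\,d\big(\tfrac12\,\big\|\,\tfrac12+\beta\big)=-\frac{\log(1-4\beta^2)}{2k}.
\]
By Hoeffding's lemma, the loss meets the hypotheses of~\cite[Theorem~2]{OAL} with $\sigma^2=1/4$. The last expression in~\cite[Remark~4]{OAL} would therefore give $\Delta_l\le\sqrt{\partial L/2}$. For $k=2$, $\theta=0.9$ and $\beta=0.1$, however,
\[
\Delta_l=0.09\qquad\text{and}\qquad\sqrt{\partial L/2}<0.072.
\]
The step that fails is the identification of $\partial L$ with the conditional reverse KL divergence, which here equals $\theta k\,\partial L$. The conditional bound that precedes this step is not affected.

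As $k\to\infty$, the drop tends to zero while $\Delta_l$ stays fixed. Hence $\psi_L(\theta\beta)=0$, and $c_L=0$ by Theorem~\ref{thm:curve}.
\end{example}

A correct Lautum bound must therefore depend on more than the drop. The alphabet size suffices.

\begin{proposition}\label{prop:lautum}
Consider a finite-valued chain with $L(Y;X)<\infty$, where $Y$ and $Z$ have alphabets $\mathcal Y$ and $\mathcal Z$. For every loss $0\le l\le1$,
\[
2\Delta_l^2\le\min\{|\mathcal Y|,|\mathcal Z|\}\,\big(L(Y;X)-L(Y;Z)\big).
\]
For each $k\ge2$, no factor smaller than $k$ is valid for all such chains with $|\mathcal Z|=k$.
\end{proposition}

\pf Discard letters of probability zero. Finiteness of $L(Y;X)$ implies that $P(y|x)$ and $P(y|z)$ are always positive. When $P(x,z)>0$, the Markov property gives $P(y|z)/P(y|x)=P(x|z)/P(x|y,z)$. Hence
\[
\partial L=\sum_{y,x,z}P(y)P(x,z)\log\frac{P(y|z)}{P(y|x)}=\sum_{y,z}P(y)P(z)\,D_{\rm KL}(P_{X|z}\|P_{X|y,z}).
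\]
Put $v(y,z)=\mathrm{TV}(P_{X|y,z},P_{X|z})$. By~\eqref{eq:tv} and the Cauchy--Schwarz inequality,
\[
\Delta_l^2\le\Big(\sum_{y,z}P(y,z)v(y,z)\Big)^2\le\Big(\sum_{y,z}P(y|z)P(z|y)\Big)\Big(\sum_{y,z}P(y)P(z)v(y,z)^2\Big).
\]
The first factor is at most $\min\{|\mathcal Y|,|\mathcal Z|\}$. The second is at most $\partial L/2$, by Pinsker's inequality. For sharpness, Example~\ref{ex:lautum} has $2\Delta_l^2/\partial L\to k$ as $\theta\to1$ and $\beta\to0$. \qed

\begin{example}\rm
Let $\alpha\in(0,1)\cup(1,\infty)$. Let $F$ be the R\'enyi information $D_\alpha(P_{Y,X}\|P_YP_X)$, or Sibson's information, which minimizes over either one of the two factors of $P_YP_X$. These are additive information measures; see~\cite{vEH,Verdu}.

For the pairs in Example~\ref{ex:lautum} they coincide. Indeed, $D_\alpha$ is convex in its second argument~\cite{vEH} and the model is translation invariant, so averaging over translations shows that the uniform law is a minimizer. A direct computation gives
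\[
\partial F=\frac1{\alpha-1}\log\frac{\lambda A_0+A_1}{A_0+A_1},
\]
where
\[
A_0=\theta^\alpha k^{\alpha-1},\qquad A_1=(1-\theta)^\alpha(1-1/k)^{1-\alpha},\qquad\lambda=\frac{(1+2\beta)^\alpha+(1-2\beta)^\alpha}2.
\]
If $\alpha<1$, then $A_0/A_1\to0$ as $k\to\infty$. So $\partial F\to0$, while $\Delta_l=\theta\beta$.

If $\alpha>1$, modify the example so that $U_2$ is biased when $U_1\ne0$ and fair when $U_1=0$. The numerator becomes $A_0+\lambda A_1$, and now $A_1/A_0\to0$. So again $\partial F\to0$, while $\Delta_l=(1-\theta)\beta$.

In both cases $c_F=0$. By Remark~\ref{rem:dich}, an arbitrarily small drop in any of these measures is compatible with an excess risk arbitrarily close to $1$.
\end{example}

\section{Conclusion}\label{sec:concl}

We found the exact rate at which stages of a given excess risk can be placed between independent copies of an observation and their degraded versions. This rate identifies the best alphabet-independent bound in terms of the drop in any additive information measure, for bounded and for conditionally sub-Gaussian losses. Shannon's mutual information is optimal on every chain. The improvements in~\cite{OAL} therefore depend on using divergences conditioned on $Z$, and they cannot be carried over to a difference of two additive scores.

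Our argument uses growing alphabets, and Proposition~\ref{prop:lautum} shows that more is possible when the alphabets are bounded. It would be useful to know the best alphabet-dependent factors for Sibson's information. The second-order term of $m_n(\delta)$ is also left open.

\end{document}
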